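# The most rigid generalized chGUE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider chiral unitary ensembles without zero modes, with a fixed nondecreasing potential $V$ that grows faster than $\log x$. We study the number variance of the interval $[0,E]$ in the thermodynamic limit. García-García found a bounded, oscillating number variance for a potential growing like $\log^2x$, and we determine how far this rigidity can be extended. If $\tau=\liminf_{x\to\infty}\log V(x)/(\log x)^{2/3}$, we prove that the upper limit of the number variance as $E\to\infty$ is at least $1/4+\tau^3/18$. No smoothness is assumed. For every finite $\tau$ we construct an exactly solvable staircase potential that attains this value. Thus, among nondecreasing potentials, a bounded number variance is possible at growth $\exp[\tau(\log x)^{2/3}]$ for every finite $\tau$, and is impossible when $\tau=\infty$.

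## 1. Introduction

In the chiral Gaussian Unitary Ensemble (chGUE), the variance of the number of levels in $[0,E]$ grows like the logarithm of their mean number. Soft confining potentials change this law [1, 2, 3]. García-García [4] considered the chiral ensemble with $V(x)\propto\operatorname{arcsinh}^2x$. A semiclassical calculation of the kernel gave a number variance that oscillates around a constant, so that the spectrum is more rigid than that of the chGUE.

It is natural to ask how strongly the levels can be confined before this rigidity is lost, and how low the plateau can be. A heuristic argument suggests that $\log^2x$ is already the limit. Wigner–Dyson correlations should extend over the levels of order $E$, so the variance should grow like the logarithm of their number. For a regular potential that number is bounded only if $V=O(\log^2x)$.

We show that the true limit is far above $\log^2x$, and we find it with its constant. Among nondecreasing potentials with $\log V(x)/(\log x)^{2/3}\to\tau$, the least possible asymptotic height of the number variance is

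$$\frac14+\frac{\tau^3}{18}.$$

Section 2 defines the model and states the results. Section 3 proves the lower bound. Section 4 constructs the optimal potentials and computes their kernel, and Section 5 computes their number variance.

Earlier work on soft confinement treats particular families of potentials. Canali and Kravtsov [2] found a saturating variance in symmetric windows for $\log^2$ confinement on the whole line. Crystalline spectra for $\log^2$ confinement appear in [3] and in Forrester's exact solution of the Stieltjes–Wigert ensemble [5]. Other powers of the logarithm were studied in [6], and saturation in other determinantal processes in [7]. For general weights, Breuer and Duits [8] proved upper bounds on variances, and we borrow from them the use of the resolvent as a test function. We know of no earlier lower bound in terms of the growth of an arbitrary monotone potential, and of no earlier monotone example with bounded variance and growth faster than $\log^2x$.

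## 2. Definition of the model

In this section we fix the notation, state the two theorems and discuss the limit $N\to\infty$.

The positive eigenvalues have joint distribution

$$P(x_1,\dots,x_N)\propto\prod_{i=1}^N x_i e^{-V(x_i)}\prod_{i<j}(x_i^2-x_j^2)^2 .$$

We call $V:[0,\infty)\to\mathbb R$ *admissible* if it is nondecreasing, independent of $N$, and $V(x)/\log x\to\infty$.

We use the variable $\lambda=x^2$ and the nonincreasing weight $w(\lambda)=e^{-V(\sqrt\lambda)}$. Let $p_k$ be the orthonormal polynomials of $w$. Let $P_N$ be the projection of $L^2(w)$ onto the space $\mathcal P_N$ of polynomials of degree less than $N$. Its kernel is $K_N(\lambda,\mu)=\sum_{k<N}p_k(\lambda)p_k(\mu)$. Define the measures

$$dL_N=K_N(\lambda,\lambda)w(\lambda)\,d\lambda,\qquad dm_N=K_N(\lambda,\mu)^2w(\lambda)w(\mu)\,d\lambda\,d\mu\quad(\lambda<\mu).$$

For bounded complex $f$, the variance of $\sum_i f(\lambda_i)$ is

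$$\operatorname{Var}_Nf=\|fP_N\|_{HS}^2-\|P_NfP_N\|_{HS}^2=\int|f(\lambda)-f(\mu)|^2\,dm_N. \tag{1}$$

Its square root is a seminorm, dominated by the norm of $L^2(dL_N)$.

Let $\chi_t$ be the indicator of $\lambda\le t$. The number variance of $[0,E]$ is $\Sigma_N^2(t)=\operatorname{Var}_N\chi_t$, with $t=E^2$. We set

$$\Sigma^2(t)=\liminf_{N\to\infty}\Sigma_N^2(t),\qquad S(V)=\limsup_{t\to\infty}\Sigma^2(t),\qquad \tau(V)=\liminf_{x\to\infty}\frac{\log V(x)}{(\log x)^{2/3}}.$$

The measures $L_N$ increase to a measure $L$ of infinite total mass. We write $L(t)=L([0,t])$ for the mean number of levels.

**Theorem 1.** *Every admissible potential satisfies*

$$S(V)\ge\frac14+\frac{\tau(V)^3}{18}.$$

*Moreover, if $S(V)<\infty$, then*

$$\limsup_{E\to\infty}\frac{\log L(E^2)}{(\log E)^{2/3}}\le\Big[18\Big(S(V)-\frac14\Big)\Big]^{1/3}.$$

**Theorem 2.** *For every $\tau\in[0,\infty)$ there is a piecewise constant admissible potential with $\log V(x)/(\log x)^{2/3}\to\tau$, for which $\Sigma_N^2(t)$ converges for every $t$ and*

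$$\liminf_{t\to\infty}\Sigma^2(t)=\frac{\tau^3}{18},\qquad \limsup_{t\to\infty}\Sigma^2(t)=\frac14+\frac{\tau^3}{18}.$$

*At the same growth rate, the infimum of $S(V)$ over $C^\infty$ admissible potentials is also $1/4+\tau^3/18$.*

We use the classical alternative for the Hamburger moment problem of $w$ [9]. If it is determinate, then $K_N(t,t)\to\infty$ at every real $t$, since there are no atoms. If it is indeterminate, then $K_N$ converges locally uniformly on $\mathbb C^2$ to a kernel $K$. In the second case we call the potential *soft*.

In the determinate case, Eichinger, Lukić and Simanek [10, Theorem 1.2] proved that at every point $t>0$ where $w$ is positive and continuous,

$$\frac{K_N(t+y/\rho_N,\,t+y'/\rho_N)}{K_N(t,t)}\to\frac{\sin\pi(y-y')}{\pi(y-y')},\qquad \rho_N=w(t)K_N(t,t).$$

The square of the limit has infinite integral over $y<0<y'$. By (1) and Fatou's lemma, $\Sigma^2(t)=\infty$ at all such $t$. Hence Theorem 1 needs a proof only for soft potentials.

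For a soft potential, $K$ is the kernel of the projection $P$ onto the closure of the polynomials, and $L$ is locally finite and has no atoms. If $f$ is bounded and belongs to $L^2(dL)$, both Hilbert–Schmidt norms in (1) increase to finite limits. Thus $\operatorname{Var}_Nf$ converges, and (1) holds in the limit, with $P$ and the corresponding measure $m$.

## 3. Calculation of the lower bound

In this section we prove Theorem 1. We first bound the fluctuations at a single scale, using the monotonicity of $V$. We then add up the scales by a maximum principle in the upper half plane.

For $z=\xi+i\eta=|z|e^{i\theta}$ with $0<\theta<\pi$, put

$$b_z(\lambda)=\frac{\lambda-\bar z}{\lambda-z},\qquad \chi_z(\lambda)=\frac1\pi\arg(\lambda-\bar z)\in(0,1).$$

Then $b_z=e^{2\pi i\chi_z}$, and $\chi_z$ is the Poisson average at $z$ of the indicators $\chi_t$. Define

$$r(z)=\sqrt{\operatorname{Var}b_z},\qquad U(z)=\operatorname{Var}\chi_z,\qquad G(z)=\int\frac{z}{z-\lambda}\,dL(\lambda),$$

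$$a(z)=-\arg G(z)\in(0,\pi-\theta),\qquad n(z)=|G(z)|\sin\theta .$$

For $\lambda\ge0$ we have the elementary inequalities

$$\frac{\lambda\eta}{|z-\lambda|^2}\le\frac1{\sin\theta},\qquad \frac{|z|+\lambda}{|z-\lambda|}\le\frac2{\sin\theta}. \tag{2}$$

In the next three lemmas $N$ is finite, and we drop it from the notation.

**Lemma 1.** *We have $r\le1$ and $|\mathbb E\prod_ib_z(\lambda_i)|=\sqrt{1-r^2}$. Furthermore,*

$$r^2\ge\sin^2a-\frac6n,\qquad \cos a\ge-\frac3n, \tag{3}$$

*and for $s>0$,*

$$0\le G(-s)-\frac s2\frac{d}{ds}\log K(-s,-s)\le1. \tag{4}$$

*Proof.* Let $\varphi(\lambda)=K(\lambda,\bar z)/K(z,\bar z)^{1/2}$. This is a unit vector, and for $f\in\mathcal P_N$,

$$\int f\bar\varphi\,w=\frac{f(z)}{\varphi(z)},\qquad \int f\varphi\,w=\frac{f(\bar z)}{\varphi(z)}.$$

Multiplication by $b=b_z$ is unitary on $L^2(w)$. It maps the elements of $\mathcal P_N$ that vanish at $z$ onto those that vanish at $\bar z$. These two subspaces are the orthogonal complements of $\varphi$ and $\bar\varphi$ in $\mathcal P_N$. Therefore $P(b\varphi)=\alpha\bar\varphi$, where $\alpha=\int b\varphi^2w$, and the singular values of $PbP$ on $\mathcal P_N$ are $1,\dots,1,|\alpha|$. By (1), $r^2=1-|\alpha|^2$. Andréief's identity gives $|\mathbb E\prod_i b(\lambda_i)|=|\det PbP|=|\alpha|$.

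Since $w$ is nonincreasing, $d\nu=-\lambda\,dw$ is a positive measure on $(0,\infty)$. For rational $f$ without poles on $[0,\infty)$, integration by parts gives $\int f\,d\nu=\int(\lambda f)'w$. Write

$$\lambda\varphi'+\tfrac12\varphi=\kappa\varphi+q,\qquad \kappa=\frac12+\frac{z\varphi'(z)}{\varphi(z)}.$$

Then $q\in\mathcal P_N$ vanishes at $z$, so $\int q\bar\varphi\,w=0$ and $\int bq\varphi\,w=0$. It follows that

$$\int|\varphi|^2d\nu=2\operatorname{Re}\kappa,\qquad \int b\varphi^2d\nu=2\kappa\alpha+\int\lambda b'\varphi^2w.$$

The second integral is at most the first in modulus. By (2), $|\lambda b'|\le2/\sin\theta$. Hence

$$|\kappa||\alpha|\le\operatorname{Re}\kappa+\frac1{\sin\theta}. \tag{5}$$

To compare $\kappa$ with $G$, consider the operator $Df=(f(\lambda)-f(z))/(z-\lambda)$ on $\mathcal P_N$. It lowers the degree, so its trace is zero. On the complement of $\varphi$ it is multiplication by $1/(z-\lambda)$, while $\langle D\varphi,\varphi\rangle=-\varphi'(z)/\varphi(z)$. Therefore

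$$G(z)=\frac{z\varphi'(z)}{\varphi(z)}+\int\frac{z}{z-\lambda}|\varphi|^2w.$$

The same computation holds at $z=-s$, where it gives (4). For nonreal $z$ it gives

$$|G-\kappa|=\frac12\left|\int\frac{z+\lambda}{z-\lambda}|\varphi|^2w\right|\le\frac1{\sin\theta}.$$

With (5) we obtain $|\alpha|\le\cos a+3/n$. Since $0\le|\alpha|\le1$, both parts of (3) follow. ∎

**Lemma 2.** *The function $r$ is superharmonic. Also $0\le U\le\sup_t\Sigma^2(t)$ and*

$$\eta^2\Delta U=\frac{r^2}{2\pi^2}. \tag{6}$$

*Proof.* Let $\omega=\chi_z(\lambda)-\chi_z(\mu)$ be the harmonic measure of $[\lambda,\mu]$ seen from $z$. Then

$$\sin\pi\omega=\frac{\eta(\mu-\lambda)}{|\lambda-z||\mu-z|}=\pi\eta|\nabla\omega|.$$

By (1),

$$U=\int\omega^2dm,\qquad r^2=4\int\sin^2\pi\omega\,dm. \tag{7}$$

Since $\Delta\omega^2=2|\nabla\omega|^2$, we obtain (6). The upper bound on $U$ holds because $\chi_z$ is an average of the $\chi_t$ and $\sqrt{\operatorname{Var}}$ is a seminorm.

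The Christoffel–Darboux formula reads $K(\lambda,\mu)=\det(\Phi(\lambda),\Phi(\mu))/(\lambda-\mu)$, where $\Phi$ is a column of two real polynomials. By (7) and Andréief's identity,

$$r^2=4\det M,\qquad M(z)=\int\frac{\eta}{|\lambda-z|^2}\,\Phi\Phi^T w.$$

The matrix $M$ is positive and has harmonic entries. Now $2\sqrt{\det M}$ is the infimum of $\operatorname{tr}XM$ over positive matrices $X$ of determinant one. Thus $r$ is a continuous infimum of harmonic functions. ∎

The next lemma shows that the integrality of the number of levels adds $1/4$ to the smoothed variance $U$, up to an error controlled by $r$. It uses a twist argument in the spirit of Lieb, Schultz and Mattis [11]. A related use of integrality appears in [12].

**Lemma 3.** *Let $A\ge1$, and let $J\subset[\xi-A\eta,\xi+A\eta]$ be a closed interval with $L(J)>1$. Then some $t\in J$ satisfies*

$$\Sigma^2(t)\ge\frac14+U(z)-(1+A^2)\,r(z).$$

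*Proof.* Put $X_t=\sum_i(\chi_t-\chi_z)(\lambda_i)$. The variable $e^{-2\pi iX_t}=\prod_i b_z(\lambda_i)$ does not depend on $t$. On the other hand, $\mathbb EX_t$ increases continuously by more than one across $J$. By Lemma 1 we can therefore choose $t\in J$ so that $Y=X_t-\mathbb EX_t$ satisfies $\mathbb E\cos2\pi Y=-\sqrt{1-r^2}$. Then $\mathbb E\cos^2\pi Y\le r^2$. Since $2|Y|\ge1-|\cos\pi Y|$,

$$\mathbb EY^2\ge\frac{(1-r)^2}4\ge\frac14-\frac r2.$$

Let $\iota$ be the indicator of $\lambda\le t<\mu$. By (1),

$$\mathbb EY^2+U=\int\big[(\iota-\omega)^2+\omega^2\big]dm,\qquad \Sigma^2(t)=\int\iota\,dm.$$

If $\iota=1$, the bracket is at most one. If $\iota=0$, the interval $[\lambda,\mu]$ lies on one side of $t$. Then $\omega\le\frac12+\frac1\pi\arctan A$, which implies $\omega^2\le(1+A^2)\sin^2\pi\omega$. By (7),

$$\mathbb EY^2+U\le\Sigma^2(t)+\tfrac12(1+A^2)r^2.$$

The lemma follows because $r\le1$. ∎

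For a soft potential, (3), (4) and Lemmas 2 and 3 survive the limit $N\to\infty$. Indeed, (4) and the locally uniform convergence of $K_N$ give $\int dL/(1+\lambda)<\infty$. Both $b_z-1$ and $\chi_z$ are $O(1/(1+\lambda))$, locally uniformly in $z$. Hence $G$, $r$ and $U$ converge, locally boundedly, to continuous limits, and (6) holds for distributions. In Lemma 3 we take a convergent subsequence of the points $t$ and use $|\Sigma_N(t)-\Sigma_N(t')|^2\le|L(t)-L(t')|$.

**Proof of Theorem 1.** From now on $N=\infty$ and $S=S(V)<\infty$. Since $\Sigma^2(t)\le L(t)$, the number $S_*=\sup_t\Sigma^2(t)$ is finite. Also $S'=S-1/4\ge0$, because $L(t)$ passes through every positive half-integer.

Put $\ell=\log n$. We have $n\le\int\eta|z-\lambda|^{-1}dL$. Thus $n\to0$ at every real point, and $n\le2G(-|z|)\le C(1+|z|)$ by (2). In particular, the closure of $\{n>1\}$ does not meet the real axis.

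We shall use the Phragmén–Lindelöf principle in the following form. Let $\Omega\subset\{n>1\}$ be open. A function that is subharmonic in $\Omega$, continuous on $\bar\Omega$ and at most $C\log(2+|z|)$ is bounded above by its supremum on $\partial\Omega$. This follows by subtracting a small multiple of $\operatorname{Re}\sqrt{-iz}$.

*Step 1: a subharmonic function.* Let $Q(a)=a^2/(1+3a)$. On $[0,2\pi/3]$,

$$Q\le\sin^2a,\qquad Q''>0,\qquad Q'^2\le35\,QQ''.$$

For the first inequality, the convex function $(a/\sin a)^2$ is at most $1+3a$ at both endpoints. For the others, $Q''=2(1+3a)^{-3}$ and $Q'^2/(QQ'')=(2+3a)^2/2$. By (3), $a\le2\pi/3$ wherever $n\ge6$.

For $0<\varepsilon\le1/2$ we claim that

$$H_\varepsilon=2\pi^2U+(1-\varepsilon)Q(a)\,\ell+\frac6n$$

is subharmonic on $\{\ell>35/\varepsilon\}$.

Since $\ell=\log\eta+\log|G(z)/z|$, we have $\eta^2\Delta\ell=-1$, and hence $\eta^2\Delta(1/n)\ge1/n$. The Cauchy–Riemann equations give $\nabla a\cdot\nabla\log|G|=0$, so $|\nabla a\cdot\nabla\ell|\le|\nabla a|/\eta$. With $X=\eta|\nabla a|$,

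$$\eta^2\Delta\big(Q(a)\ell\big)\ge Q''\ell X^2-2Q'X-Q\ge-Q\Big(1+\frac{35}\ell\Big).$$

Therefore $\eta^2\Delta H_\varepsilon\ge r^2-Q+6/n\ge0$, by (6) and (3).

On $\{\ell=70\}$ we have $H_{1/2}\le2\pi^2S_*+36$. The maximum principle gives a constant $M_0\ge1$ such that

$$a^2\ell\le M_0 \tag{8}$$

in the whole upper half plane. Where $\ell\le70$ this bound is trivial.

*Step 2: gaps in the spectrum.* Fix $\varepsilon$. Choose $T$ so that $\Sigma^2\le S+\varepsilon$ on $[T,\infty)$, and put $L_0=L(T)+2$ and $A=32M_0/\varepsilon$. Call $z$ *sparse* if $L([\xi-A\eta,\xi+A\eta])\le L_0$. We claim that, for $n_0$ large enough,

$$Q(a)\,\ell\le\varepsilon\quad\text{at every sparse point with }n\ge n_0. \tag{9}$$

Let $z'=\xi+iA\eta$. Since $a$ is positive and harmonic, Harnack's inequality gives

$$\big|\nabla\log|G|\big|=|\nabla a|\le a/\eta.$$

Now $a\le\pi$, and $\sin\theta$ does not decrease along the segment from $z$ to $z'$. On that segment, therefore, $n\ge A^{-\pi}n(z)\ge n(z)^{1/2}$ if $n_0$ is large. By (8), $a^2\le2M_0/\ell(z)\le1/4$ there. A second use of the gradient bound gives $|G(z')|\le A^{1/2}|G(z)|$.

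Split the integral $-\operatorname{Im}G(z)=\int\lambda\eta|z-\lambda|^{-2}dL$ at $|\lambda-\xi|=A\eta$. In the inner part use (2). In the outer part use $|z'-\lambda|^2\le2|z-\lambda|^2$. The result is

$$|G(z)|\sin a(z)\le\frac{L_0}{\sin\theta}+\frac2A|G(z')|\sin a(z').$$

Hence $\ell\sin^2a\le2L_0^2\ell/n^2+16M_0/A$ at $z$, which proves (9).

*Step 3: the sharp maximum principle.* Increase $n_0$ so that $\log n_0>35/\varepsilon$ and $6(\log n_0)/n_0\le\varepsilon$. Let $\Omega$ be the open set of non-sparse points with $n>n_0$, and put $C_1=2\pi^2(1+A^2)+\log n_0$. By Step 1 and Lemma 2, $H_\varepsilon-C_1r$ is subharmonic in $\Omega$.

At a point of $\partial\Omega$, the interval $J=[\xi-A\eta,\xi+A\eta]\cap[T,\infty)$ has $L(J)\ge2$. Lemma 3 gives

$$U\le S'+\varepsilon+(1+A^2)r.$$

Such a point is either sparse or has $n=n_0$. By (9) in the first case and (3) in the second, $Q(a)\ell\le\varepsilon+r\log n_0$. Thus $H_\varepsilon-C_1r\le2\pi^2S'+22\varepsilon$ on $\partial\Omega$, and hence in $\Omega$. Together with (9), this gives

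$$(1-\varepsilon)Q(a)\,\ell\le2\pi^2S'+22\varepsilon+C_1r\qquad\text{wherever }n>n_0. \tag{10}$$

*Step 4: a differential inequality.* Put $g(v)=\log G(-e^v)$. Then $g\to\infty$ and $0\le g'\le1$. We show that

$$\limsup_{v\to\infty}g(v)\,g'(v)^2\le2S'. \tag{11}$$

Write $z=e^{v+y+i\theta}$. The Green function of the half plane with pole $z_0=ie^v$ satisfies

$$\log\left|\frac{z-\bar z_0}{z-z_0}\right|\ge\frac{2\eta e^v}{(|z|+e^v)^2}\ge\frac12e^{-|y|}\sin\theta.$$

The Riesz decomposition of $U$, with $0\le U\le S_*$ and (6), therefore gives

$$\iint r^2e^{-|y|}\,\frac{dy\,d\theta}{\sin\theta}\le8\pi^3S_*.$$

The integral of $1/\sin\theta$ diverges at zero. So there is $\theta_1>0$, independent of $v$, and for each $v$ an angle $\theta\in[\theta_1,\varepsilon]$, such that $\int r^2e^{-|y|}dy\le\varepsilon^2/(2C_1^2)$ on that ray.

The function $a$ is bounded and harmonic between this ray and the negative axis, where it vanishes. Its inward angular derivative at $-e^v$ is $g'(v)$. The Poisson formula for a strip gives

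$$(\pi-\theta)\,g'(v)=\int a(e^{v+y+i\theta})\,\Pi(y)\,dy,\qquad \Pi(y)=\frac{\pi}{4(\pi-\theta)}\cosh^{-2}\frac{\pi y}{2(\pi-\theta)}.$$

Here $\Pi$ is a probability density and $\Pi\le2e^{-|y|}$. Hence $C_1\int r\,\Pi\le\varepsilon$.

The arguments of $z/(z-\lambda)$ lie in an interval of length $\pi-\theta$, so $|G(z)|\ge\sin(\theta/2)\,G(-|z|)$. For $|y|\le\sqrt{g(v)}$ it follows that $\ell\ge(1-o(1))g(v)$. By (8), $Q(a)=(1+o(1))a^2$ in the same range. The remaining $y$ contribute $o(1)$ to $g(v)\int a^2\Pi$. The Cauchy–Schwarz inequality and (10) now give

$$(\pi-\varepsilon)^2g(v)\,g'(v)^2\le\frac{2\pi^2S'+23\varepsilon}{1-\varepsilon}+o(1).$$

Letting $v\to\infty$ and then $\varepsilon\to0$ proves (11).

*Step 5: integration.* By (11), $g(v)^{3/2}\le(\tfrac32\sqrt{2S'}+o(1))\,v$. With $v=2\log E$ this reads

$$\log G(-E^2)\le\big((18S')^{1/3}+o(1)\big)(\log E)^{2/3}. \tag{12}$$

Since $L(t)\le2G(-t)$, the second statement of the theorem follows.

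As $L$ has infinite mass, there are arbitrarily large $s$ with $K(s,s)w(s)\ge s^{-2}$. All zeros of the $p_k$ are positive, so $K(s,s)\le K(-s,-s)$. Integrating (4), we obtain for these $s$

$$V(\sqrt s)\le2\log s+\log K(-s,-s)\le C+2\big(1+G(-s)\big)\log s.$$

With (12) this gives $\tau(V)\le(18S')^{1/3}$. ∎

## 4. Calculation of the spectral kernel

In this section we construct staircase potentials whose limiting kernel is known exactly. We prescribe the positions of the steps and then choose their heights.

Fix $\beta>0$ and $\gamma\ge1/2$. Define $t_k=e^{u_k}$ by

$$u_1=0,\qquad u_{k+1}-u_k=d_k=\frac{\Lambda_k}k,\qquad \Lambda_k=\beta\log^\gamma(k+k_0).$$

We take $k_0$ so large that $d_k$ decreases and $\Lambda_1\ge4$, and we shall increase it once more below. Note that $u_k\sim\beta(\log k)^{\gamma+1}/(\gamma+1)$, so $t_k=e^{o(k)}$. Put

$$B(\lambda)=\prod_k\Big(1-\frac\lambda{t_k}\Big),\qquad F_k=1+2\sum_{j\ne k}\frac{t_k}{t_k-t_j},\qquad c_k=\frac{F_k}{t_k^2B'(t_k)^2},$$

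and define

$$w(\lambda)=\sum_{k:\,t_k>\lambda}c_k,\qquad V(x)=-\log w(x^2). \tag{13}$$

We write $I_k=(t_{k-1},t_k)$, with $t_0=0$, and $\dot B=\lambda B'$.

**Lemma 4.**

(i) *$F_k=2k-1+O(k/\Lambda_k^2)$ for all $k$, with an absolute constant.*

(ii) *As $k\to\infty$, $|t_kB'(t_k)|=B(-t_k)e^{o(k)}$ and $|B(R_k)|=B(-R_k)e^{o(k)}$, where $R_k=\sqrt{t_kt_{k+1}}$.*

(iii) *As $k\to\infty$, uniformly for $\lambda\in I_k$,*
$$\sum_{j\ne k-1,k}\frac{t_k\max(t_k,t_j)}{(\lambda-t_j)^2}=O(d_k^{-2}).$$

*Proof.* Since $d_k$ decreases and $\Lambda_k$ increases, for $i<j$ we have

$$(j-i)d_j\le u_j-u_i\le(j-i)d_i,\qquad d_i\le\frac jid_j,\qquad u_j-u_i\ge\Lambda_i\log\frac ji. \tag{14}$$

For the *near* indices $k\pm i$, with $1\le i\le k/2$, both distances $|u_{k\pm i}-u_k|$ are therefore at least $\frac23id_k$. They differ from each other by at most $3i^2d_k/k$. For the *far* indices, $|j-k|>k/2$, we have

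$$|u_j-u_k|\ge\Lambda_k/3,\qquad \sum_{j\ \mathrm{far}}e^{-|u_j-u_k|}\le Cke^{-\Lambda_k/3}.$$

(i) With $h(X)=1/(e^X-1)$,

$$F_k=2k-1+2\sum_{j<k}h(u_k-u_j)-2\sum_{j>k}h(u_j-u_k).$$

Pair the near indices $k\pm i$. Since $|h'(X)|\le CX^{-2}e^{-X/2}$, each pair contributes at most $C\Lambda_k^{-1}e^{-id_k/3}$ in modulus. The sum of these bounds is $O(k/\Lambda_k^2)$, and so is the contribution of the far indices.

(ii) We have $|1-e^X|/(1+e^X)=\tanh(|X|/2)$, and $\log\coth(X/2)$ is decreasing and integrable on $(0,\infty)$. In the logarithm of either ratio, the near indices contribute $O(1/d_k)$ and the far indices contribute $O(ke^{-\Lambda_k/3})$. Both are $o(k)$.

(iii) Put $X=|\log(\lambda/t_j)|$. A term with $j<k-1$ is $O(1+X^{-2})$, and a term with $j>k$ is $O(\sinh^{-2}(X/2))$. The sum is $O(k+d_k^{-2})=O(d_k^{-2})$. ∎

By (i), we can choose $k_0$ so that every $F_k$ is positive. By (ii),

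$$c_k=B(-t_k)^{-2}e^{o(k)}\le4^{-k}e^{o(k)}. \tag{15}$$

Thus $w$ is positive and nonincreasing and has all its moments, and $V$ is admissible.

On $I_k$ we use the variable $s$ defined by $\lambda=t_k(1-s/F_k)$. It ranges over $(0,s_k)$, where $s_k\sim2\Lambda_k\to\infty$. We also introduce the wave functions

$$\psi_k(\lambda)=\frac{\sqrt{t_k}\,B(\lambda)}{\lambda-t_k}.$$

**Lemma 5.** *As $k\to\infty$ we have $w=(1+o(1))c_k$ on $I_k$, and $\int_{I_k}\psi_k^2w\to1$. Moreover,*

$$\int_{I_k}B^2w\frac{d\lambda}\lambda\sim\frac2{F_k^2},\qquad \int_{I_k}B\dot Bw\frac{d\lambda}\lambda=o\Big(\frac1{F_k}\Big),\qquad \int_{I_k}\dot B^2w\frac{d\lambda}\lambda\to\frac12. \tag{16}$$

*Proof.* Write

$$f_k(s)=\prod_{j\ne k}\frac{\lambda-t_j}{t_k-t_j}=\Big(1-\frac s{s_k}\Big)\tilde f_k(s),$$

where $\tilde f_k$ omits the factor $j=k-1$. Then $\tilde f_k(0)=1$ and

$$(\log\tilde f_k)'(0)=-\frac{F_k-1}{2F_k}+\frac1{s_k}.$$

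By Lemma 4(iii), $(\log\tilde f_k)''=O(\Lambda_k^{-2})$ on $[0,s_k]$. Hence $(\log\tilde f_k)'=-1/2+o(1)$ uniformly there. It follows that $f_k\to e^{-s/2}$ and $f_k'\to-\frac12e^{-s/2}$, with $|f_k|+|f_k'|\le Ce^{-s/4}$ on $[0,s_k]$.

Next, $B'(t_{k-1})=-B'(t_k)\tilde f_k(s_k)$. Thus $c_k/c_{k-1}\to0$, which gives the statement about $w$. Up to a common sign and uniform factors $1+o(1)$, we now have

$$\sqrt w\,B=F_k^{-1/2}sf_k,\qquad \sqrt w\,\dot B=-F_k^{1/2}(sf_k)'.$$

Likewise $d\lambda/\lambda$ becomes $ds/F_k$, and $\psi_k^2w\,d\lambda$ becomes $f_k^2\,ds$. The claims follow by dominated convergence. The integrals of $s^2$, $s(1-s/2)$ and $(1-s/2)^2$ against $e^{-s}ds$ are $2$, $0$ and $1/2$. ∎

**Proposition 6.** *The potential (13) is soft. The $\psi_k$ form an orthonormal basis of the closure $\mathcal H$ of the polynomials in $L^2(w)$, and*

$$K(\lambda,\mu)=\sum_k\psi_k(\lambda)\psi_k(\mu)=\frac{\lambda B'(\lambda)B(\mu)-\mu B'(\mu)B(\lambda)}{\mu-\lambda}. \tag{17}$$

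*Proof.* Let $f$ be a polynomial and $\hat f(\lambda)=\int_0^\lambda f$. The function $\hat f/(\lambda B^2)$ is regular at zero. Its residue at $t_k$ is

$$\frac{f(t_k)}{t_kB'(t_k)^2}-c_k\hat f(t_k).$$

On the circle $|\lambda|=R_k$ we have $|B(\lambda)|\ge|B(R_k)|\ge2^ke^{o(k)}$, so the residues sum to zero. Since $\sum_kc_k\hat f(t_k)=\int fw$, we obtain the exact quadrature formula

$$\int fw=\sum_k\frac{f(t_k)}{t_kB'(t_k)^2}. \tag{18}$$

We next show that $\psi_j\in\mathcal H$. For $0<\sigma<1$, the Taylor polynomials of $\psi_j(\sigma\lambda)$ are bounded in modulus by $B(-\sigma\lambda)$ on the positive axis. Also $B(-\sigma t_k)\le(\frac{1+\sigma}2)^kB(-t_k)$. By (15),

$$\int B(-\sigma\lambda)^2w\le\sum_kc_kt_kB(-\sigma t_k)^2<\infty.$$

So $\psi_j(\sigma\,\cdot)\in\mathcal H$, by dominated convergence. The first formula in (16) gives $\psi_j\in L^2(w)$. The monotonicity of $w$ gives $\|\psi_j(\sigma\,\cdot)\|^2\le\sigma^{-1}\|\psi_j\|^2$. Together with pointwise convergence, this implies $\psi_j(\sigma\,\cdot)\to\psi_j$ in norm as $\sigma\to1$.

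By (18), the map $f\mapsto\big(f(t_k)/(\sqrt{t_k}B'(t_k))\big)_k$ extends from the polynomials to an isometry of $\mathcal H$ into the space of square-summable sequences. The approximations above also converge pointwise, so this isometry sends $\psi_j$ to the $j$th standard basis vector. Hence the $\psi_j$ form an orthonormal basis of $\mathcal H$.

It follows that $\sum_kp_k^2=\sum_k\psi_k^2<\infty$ almost everywhere on the positive axis, so the potential is soft. The last equality in (17) follows from $\dot B(\lambda)/B(\lambda)=\sum_k\lambda/(\lambda-t_k)$. ∎

If $B$ is replaced by $J_0(\sqrt\lambda)$, the right side of (17) becomes the Bessel kernel of the chGUE. In that case Bessel's equation gives $F_k=0$ for all $k$, so there are no steps.

## 5. Discussion of results

In this section we compute the number variance of the kernel (17), which proves Theorem 2. We then explain the mechanism.

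**Proof of Theorem 2.** Let $t\in\bar I_k$, with $k\to\infty$. By (1), $\Sigma^2(t)=m\{\lambda\le t<\mu\}$. We divide these pairs into three classes.

*Pairs with a point in $I_k$.* By Lemma 5 and normalization, $\int_{I_k}\psi_k^2w\to1$ and $\int_{I_k}\psi_{k-1}^2w\to0$. By Lemma 4(iii) and (16), all other $\psi_j$ together contribute $O(\Lambda_k^{-2})$ to $L(I_k)$.

The operator $T_k=1_{I_k}P1_{I_k}$ therefore differs by $o(1)$, in trace norm, from the projection onto $1_{I_k}\psi_k$. Pairs with exactly one point in $I_k$ have total mass $\operatorname{tr}(T_k-T_k^2)=o(1)$. Pairs with both points in $I_k$ contribute $q(1-q)+o(1)$, where

$$q=q(t)=\frac{\int_{t_{k-1}}^t\psi_k^2w}{\int_{I_k}\psi_k^2w}.$$

This quantity increases continuously from $0$ to $1$ across $I_k$.

The remaining pairs lie in the sets $I_i\times I_j$ with $i<k<j$. By (17),

$$dm=\frac{\big(\dot B(\lambda)B(\mu)-\dot B(\mu)B(\lambda)\big)^2}{4\sinh^2(X/2)}\,w(\lambda)w(\mu)\frac{d\lambda}\lambda\frac{d\mu}\mu,\qquad X=\log\frac\mu\lambda.$$

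By (16), the integral over $I_i\times I_j$ with the denominator $4\sinh^2(X/2)$ omitted is

$$(1+o(1))\big(F_i^{-2}+F_j^{-2}\big)\qquad(i,j\to\infty). \tag{19}$$

*Pairs with $k-1/d_k\le i<k<j\le k+1/d_k$.* Here $i,j\sim k$, so (19) is $(1+o(1))/(2k^2)$. By (14), $X/d_k$ lies between $(1-o(1))(j-i-1)$ and $(1+o(1))(j-i+1)$. We use

$$\frac1{4\sinh^2(X/2)}=\frac1{X^2}+O(1),\qquad \sum_{i,j}\frac1{(j-i\pm1)^2}=\log\frac1{d_k}+O(1).$$

The total contribution of this class is

$$\frac{1+o(1)}{2k^2d_k^2}\Big(\log\frac1{d_k}+O(1)\Big)=(1+o(1))\frac{\log k}{2\Lambda_k^2}.$$

*All other pairs.* For fixed $i_0$, the pairs with $i\le i_0$ contribute $o(1)$, because $m\{\lambda\le t_{i_0}\}\le L(t_{i_0})<\infty$. For the rest we have $u_{j-1}-u_i\ge1/2$ when $k$ is large. Taking $i_0$ large, (19) gives

$$m(I_i\times I_j)\le Ci^{-2}e^{-(u_k-u_i)}e^{-(u_{j-1}-u_k)}.$$

By (14) and $\Lambda_1\ge4$,

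$$e^{-(u_k-u_i)}\le(i/k)^2e^{-(k-i)d_k/2},\qquad \sum_{j\ge k}e^{-(u_j-u_k)}\le Ck.$$

The sum is therefore $O(1/(kd_k))=O(1/\Lambda_k)=o(1)$.

Since $\gamma\ge1/2$, the ratio $(\log k)/\Lambda_k^2$ is bounded. We have proved that, uniformly for $t\in\bar I_k$,

$$\Sigma^2(t)=q(t)\big(1-q(t)\big)+\frac{\log k}{2\Lambda_k^2}+o(1). \tag{20}$$

It remains to find the growth of $V$. For $x^2\in\bar I_k$, Lemma 5 and (15) give $V(x)=2\log B(-t_{k'})+o(k)$, with $k'=k$ or $k+1$. Also $k\log2\le\log B(-t_k)\le k(u_k+2)$. Hence

$$\log V(x)\sim\log k,\qquad \log x\sim\frac{\beta(\log k)^{\gamma+1}}{2(\gamma+1)}.$$

For $\tau>0$ take $\gamma=1/2$ and $\beta=3\tau^{-3/2}$. Then $\log V(x)/(\log x)^{2/3}\to\tau$, and the second term of (20) tends to $1/(2\beta^2)=\tau^3/18$. For $\tau=0$ take $\gamma=1$, in which case both limits are zero. Since $q(1-q)$ sweeps out $[0,1/4]$ on every step, the first statement of the theorem follows.

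Finally, fix $0<\delta<1$. Choose a smooth nondecreasing $\tilde V\ge V$ that differs from $V$ only on short intervals to the left of the jumps, of total $L$-measure at most $\delta$. It has the same growth rate. The new ensemble has density $\Psi/\mathbb E\Psi$ with respect to the old one, where

$$\Psi=\prod_ie^{V(x_i)-\tilde V(x_i)}\le1,\qquad \mathbb E\Psi\ge1-\delta.$$

Every variance therefore increases by a factor of at most $1/(1-\delta)$, for every $N$. Thus $S(\tilde V)\le S(V)/(1-\delta)$, and Theorem 1 identifies the infimum. ∎

Formula (20) has a simple interpretation. Each step holds essentially one eigenvalue. The levels below it press it against the next jump of the potential with a force $F_k\approx2k$. It therefore moves over only a fraction $1/(2\Lambda_k)$ of the level spacing, and its own position produces the oscillating term $q(1-q)$.

The Wigner–Dyson logarithm is still present, but its coefficient is reduced from $1/(2\pi^2)$ to $1/(2\Lambda_k^2)$. The heuristic argument of the introduction misses this reduction. Lemma 1 limits the reduction that any monotone potential can achieve at a given scale. With $g\approx\log k$ and $g'\approx1/\Lambda_k$, the second term of (20) is the quantity $\frac12gg'^2$ bounded in (11). Keeping it constant gives the exponent $2/3$.

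The potential of [4] has $\tau=0$, and our proofs do not use the semiclassical kernel proposed there. In that model the mean number of levels in $[E,2E]$ is bounded. In our examples it tends to infinity, while the variance of the number of levels in $[0,E]$ stays bounded.

## 6. Conclusions

We have found how rigid a generalized chGUE with a fixed nondecreasing potential can be at a given strength of confinement. When $N\to\infty$ is taken first, the least possible upper limit of the number variance of $[0,E]$ is $1/4+\tau^3/18$. This value is attained by staircase potentials with the explicit kernel (17), and it is approached by smooth potentials. In particular, a potential that grows like a positive power of $x$ cannot have a bounded number variance if it is nondecreasing, however its steps are arranged.

The proofs use both the monotonicity of the potential and the determinantal structure of the unitary class. We have not treated non-monotone potentials or the orthogonal and symplectic classes.
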